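# How Much May Service Times Depend on the Label? A Sharp Stability Threshold for LLM Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

In congestion-aware adaptive routing (CAAR), a job queries up to $L$ large language models (LLMs) before it is classified. The known cost formulas assume that service times do not depend on the job's true label. We determine how much dependence first-come-first-served (FCFS) servers can bear. If the two labels' mean service times at each model differ by a factor of at most $R_L=(1+1/\lfloor L/2\rfloor)(1+1/\lceil L/2\rceil)$, then every policy with all utilizations below one is stable. For every odd $L\ge3$, this constant equals $(L+3)/(L-1)$ and is exact. For any larger factor, we construct an instance whose unique optimal CAAR policy, computed from the correct average service rates, keeps all utilizations below one and yet drives the number of jobs to infinity. Under processor sharing, the same policy has exactly its predicted cost. The threshold applies to general multiclass FCFS networks with bounded routes and extends Bramson's stability theorem for equal service means.

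## 1. Introduction

Guo, Jasin, and Lin (2026) model an LLM cascade as a queueing network. A job with a hidden binary label visits models one at a time, and their outputs determine where it goes next. When all jobs have the same exponential service law at a model, holding costs depend only on visit rates. A policy is then stable whenever no model is overloaded, and FCFS and processor sharing cost the same.

Processing time, however, can depend on the answer. One safety classifier may clear a harmless prompt quickly and reason at length about a harmful one. Another may stop as soon as it finds a violation. A designer who measures each model's average service time will still predict its utilization correctly, so the dependence may appear harmless.

We ask *how strongly service times may depend on the label before utilization stops certifying the stability of a depth-$L$ cascade*. Table 1 places the answer among earlier results.

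**Table 1. Selected stability results for FCFS networks.**

| Study | Service means at a station | Restriction | Conclusion |
|---|---|---|---|
| Kelly (1979), Bramson (1996) | Equal | Utilizations below 1 | Stable |
| Bramson (1994a,b), Seidman (1994) | Very unequal | Particular networks | Unstable |
| Charny and Le Boudec (2000) | Packet model | $L$ hops, utilizations below $1/(L-1)$ | Stable |
| **This paper** | Within a factor $R$ | $L$ hops, utilizations below 1 | For odd $L\ge3$, always stable if and only if $R\le\frac{L+3}{L-1}$ |

**Contributions.** Our first contribution is a stability guarantee that depends only on depth. It holds for any number of models, any routing trees, and any utilizations below one. Mean service times may depend on types and outputs as well as labels. Three-query cascades tolerate a factor of 3, and five-query cascades tolerate a factor of 2.

Our second contribution is to show that the guarantee is exact at every odd depth $L\ge3$. Beyond the threshold, overlapping routes can amplify workload fluctuations. We close such an amplifier into a loop and prove that the stochastic network is transient. At even depths $L\ge4$, we determine the threshold only up to $O(L^{-2})$.

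Our third contribution is to show that optimization does not avoid the problem. The unstable routes can form the unique optimal CAAR policy. Since $R_L\to1$, arbitrarily weak label dependence can cause this failure in a sufficiently deep cascade.

**Organization of the paper.** Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 treat stability and instability. Section 6 concludes. The proofs are in the appendix.

## 2. Literature Review

### 2.1 Congestion in LLM systems

We use the policy class and optimality conditions of Guo et al. (2026), whose queueing analysis rests on product form (Baskett et al. 1975, Kelly 1979). Nie et al. (2026) and Ao et al. (2026) study stability under memory limits inside an LLM server. Our servers have no such limits. Instability arises from the movement of jobs between them.

### 2.2 Stability of FCFS networks

Bramson (1996) is the closest result. Using an entropy function, he proves stability for *Kelly-type* networks, in which all classes at a station share one mean. Bramson (1994a,b) and Seidman (1994) show that stability can fail without this condition. Chen and Zhang (1997) give sufficient conditions on the parameters of a given network. Hop-count conditions such as that of Charny and Le Boudec (2000) restrict utilization, and our treatment of $L\le2$ adapts their argument. We know of no earlier result that identifies how far from Kelly type a network can be while remaining stable at all subcritical loads.

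### 2.3 Workload models and unstable constructions

Our slow model in Section 5 is the deterministic form of the heavy-traffic workload model of Harrison and Nguyen (1993). Dai and Wang (1993) show that this model can be ill behaved under FCFS, and Delgado (2010) relates it to stability under a state space collapse assumption. Proving transience through growing cycles goes back to Rybko and Stolyar (1992) and Bramson (1994a). Chains of amplifying subnetworks appear in adversarial queueing (Lotker et al. 2004). The amplifier that attains the threshold, and the loop that drives it, are specific to this paper.

## 3. Model, Service-Time Spread, and Stability

### 3.1 Jobs and CAAR policies

Type-$j$ jobs arrive in a Poisson stream of rate $\lambda_j$. Each has a hidden label in $\{A,B\}$, drawn from a type-specific prior, and an error penalty $b_j$. Model $m$ charges a fee $c_m$ and reports label $y$ correctly with probability $q^y_{jm}\in(0,1)$, where $q^A_{jm}+q^B_{jm}>1$. Outputs are independent given the label.

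A CAAR policy gives each job a possibly random decision tree that queries at most $L$ distinct models and ignores queue states. Let $\Lambda_m$ be the resulting visit rate at model $m$. For service rates $\mu_m$ and holding cost $h$, the *nominal cost* is the rate of penalties and fees plus $\sum_m h\Lambda_m/(\mu_m-\Lambda_m)$. It is infinite unless all $\Lambda_m<\mu_m$. An *optimal CAAR policy* minimizes this cost.

We use Theorems 1 and 2 of Guo et al. (2026). The optimal vector $\Lambda$ is unique. A policy with all $\Lambda_m<\mu_m$ is optimal exactly when every tree it uses minimizes, for its type, the expected penalty plus query costs at the prices

$$\chi_m=c_m+\frac{h\mu_m}{(\mu_m-\Lambda_m)^2}.\tag{1}$$

### 3.2 Dependent service times

A job's *mark* consists of its type, tree, label, and potential outputs. Given the mark, let its service times be independent and exponential, with means that may depend on the mark.

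Splitting arrivals by mark gives a *route network* of depth $L$. It has finitely many single-server FCFS stations and finitely many routes $r=(m_1,\dots,m_d)$ with $d\le L$. Route $r$ has its own independent Poisson stream of rate $\lambda_r>0$ and mean service time $\tau_{ri}>0$ at its $i$th stop. Different routes may list the same stations. The utilization of station $m$ is

$$u_m=\sum_{(r,i):\,m_i=m}\lambda_r\tau_{ri}.$$

The network is *subcritical* if all $u_m<1$. It is *stable* if its Markov chain is positive recurrent with finite mean occupancy.

**Definition 1 (Spread).** A route network has *spread at most $R$* if there are positive station speeds $s_m$ and job sizes $\gamma_r$ such that $\gamma_r\le s_{m_i}\tau_{ri}\le R\gamma_r$ for all $r,i$.

Jobs that are uniformly slower at all models therefore add no spread. When the mean $\tau_m^y$ depends only on the model and the label, the *label ratio* is $\max_m\max\{\tau_m^A/\tau_m^B,\tau_m^B/\tau_m^A\}$. Label ratio $R$ gives spread at most $R$ under every policy.

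The *critical ratio* $R_L^*$ is the supremum of those $R$ for which every subcritical network of depth $L$ and spread at most $R$ is stable.

## 4. Stability up to the Critical Ratio

Consider two jobs that enter one route a short time apart. A growing queue stretches the interval between them, and a shrinking queue compresses it. Let $\xi_i$ be the total stretch after $i$ stops. The next inequality limits how much a route can feed queue fluctuations, relative to how much it damps them. For $L\ge2$, set

$$R_L:=\Big(1+\frac1{\lfloor L/2\rfloor}\Big)\Big(1+\frac1{\lceil L/2\rceil}\Big).$$

**Lemma 1 (Route inequality).** *Let $d\le L$, $\xi_0=1$, $\xi_1,\dots,\xi_d>0$, and $\omega_1,\dots,\omega_d\in[1,R_L]$. Then*

$$\sum_{i=1}^d\omega_i(\xi_i-1)\Big[1-\Big(\frac{\xi_{i-1}}{\xi_i}\Big)^{1/3}\Big]\ge0.$$

The exponent $1/3$ reduces the claim, with no loss in the constant, to a quadratic inequality of discrete Opial type (compare Lasota 1968). Summing over all jobs and regrouping by station gives the following result.

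**Theorem 1 (Stability under bounded spread).** *A subcritical route network of depth $L$ is stable if $L\le2$, or if $L\ge3$ and its spread is at most $R_L$.*

Routes may revisit stations, so the theorem also covers repeated queries. It guarantees a finite holding cost, which need not equal the nominal one.

## 5. Instability beyond the Critical Ratio

Throughout the construction, fix $L=2n-1$ with $n\ge2$, and fix $R>R_L=(n+1)/(n-1)$.

### 5.1 Workloads near capacity

We give each route a rate and a label. Each station receives a *slack* $\eta_m\ge0$ and label weights $\omega_m^A,\omega_m^B$. No route will repeat a station. Write $\omega_{rm}$ for the weight of route $r$'s label at $m$. For small $\varepsilon>0$, the network $\mathcal N_\varepsilon$ has means

$$\tau_m^y=(1-\varepsilon\eta_m-\varepsilon^2)\,\frac{\omega_m^y}{\sum_{r\ni m}\lambda_r\omega_{rm}}.\tag{2}$$

Thus $u_m=1-\varepsilon\eta_m-\varepsilon^2<1$.

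For a vector $W$ indexed by stations, let $S_{rm}(W)$ be the sum of its entries along route $r$, up to and including $m$. Define

$$Z_m(W)=\frac{\sum_{r\ni m}\lambda_r\omega_{rm}S_{rm}(W)}{\sum_{r\ni m}\lambda_r\omega_{rm}}.$$

When workloads $W$ vary slowly, $Z_m$ approximates the work for station $m$ that is already somewhere in the network.

**Definition 2 (Slow solution).** A *slow solution* is a nonnegative Lipschitz path $W(t)$ such that $Z_m'\ge-\eta_m$ almost everywhere, with equality where $W_m>0$.

### 5.2 An amplifier

The amplifier has stations $-2,-1,0,1,\dots,K$, where $K>2L$ is even. All have zero slack. For $k\ge1$, the weights $(\omega_k^A,\omega_k^B)$ are $(1,R)$ if $k$ is even and $(R,1)$ if $k$ is odd. Every other station in the construction has weights $(1,1)$.

For each $k=1,\dots,K$, a *main route* of rate $\nu$ visits

$$\underbrace{k,\ k+2,\ \dots,\ k+2n-2}_{n\text{ stops}},\quad\underbrace{k+2n-1,\ k+2n+1,\ \dots,\ k+4n-5}_{n-1\text{ stops}},$$

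omitting stops beyond $K$. Its label is $A$ for even $k$ and $B$ for odd $k$. It therefore has weight $1$ on its first leg and weight $R$ on its second.

All remaining routes in the construction have label $A$. The amplifier has three further kinds:

- *Feeders* of rate 1: $(-2,-1)$, $(-1,0)$, and, for $1\le k\le2L$, the route $(0,k)$ if $k$ is odd or $(-1,k)$ if $k$ is even.
- One-stop *fillers* $(k)$ for $-1\le k<K$.
- A route $(K,\mathsf o)$ of rate 1 to an *outlet* station $\mathsf o$.

**Lemma 2 (Exponential gain).** *There are $\beta>1$ and $\nu,H>0$, independent of $K$, and positive filler rates such that the vector*

$$w_{-2}=H^3,\quad w_{-1}=-H^2,\quad w_0=H,\quad w_k=(-\beta)^k\quad(1\le k\le K)$$

*satisfies $Z_k(w)=0$ for $-1\le k\le K$.*

While these stations stay busy, a fluctuation at station $-2$ is reproduced at station $K$ with gain proportional to $\beta^K$. This is the only place where $R>R_L$ is used.

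### 5.3 Closing the loop

Each amplifier station needs one oscillation of its input before it is certain to stay busy. We therefore generate about $K$ oscillations, at a loss that is only polynomial in $K$.

Set $N=2K+10$ and $\delta=N^{-5}$. Let $z$ interpolate linearly the values $z(i)=(-1)^i(N-i)$, $0\le i\le N$, and vanish after $N$. Comparing changes of slope gives

$$z(t)=\sum_{i=1}^Ne_i(1-t/i)^+,\qquad e_i=(-1)^{i+1}4i(N-i)\ \ (i<N),\qquad e_N=-N.$$

Put $p_i=e_i/P$ if $e_i>0$ and $p_i=2|e_i|/P$ if $e_i<0$, with $P$ chosen so that $\sum_ip_i=1$. Since $|e_i|\le N^2$, we have $P\le2N^3$. Let $p_-=\sum_{e_i<0}p_i$. Fix $K$ so large that

$$\Gamma:=\frac{\beta^K}{4PH^3}\quad\text{satisfies}\quad\delta(2\Gamma-15)>6.\tag{3}$$

Add a *gate* $\mathsf g$, a *store* $\mathsf s$, a *limiter* $\mathsf l$, *timers* $\mathsf t_1,\dots,\mathsf t_N$, and an *inverter* $\mathsf v$, with slacks

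$$\eta_{\mathsf o}=3,\quad\eta_{\mathsf g}=2+2\delta,\quad\eta_{\mathsf s}=\eta_{\mathsf l}=1,\quad\eta_{\mathsf t_i}=\frac1{2i},\quad\eta_{\mathsf v}=0.$$

**Table 2. The routes that close the loop.**

| Route | Rate |
|---|---|
| $(\mathsf o,\mathsf g,\mathsf s)$ | $1$ |
| $(\mathsf s,\mathsf l,\mathsf t_i)$ for each $i$ | $p_i$ |
| $(\mathsf t_i,-2)$ if $e_i>0$, and $(\mathsf t_i,\mathsf v)$ if $e_i<0$ | $p_i$ |
| $(\mathsf v,-2)$ | $p_-$ |

As the store drains, it loads the timers. They empty one after another and send the zigzag $z$ into the amplifier. The amplified signal loads the outlet and the gate, which then refill the store to a higher level. To state this precisely, let

$$E=W_{\mathsf o}+W_{\mathsf g}+W_{\mathsf l}+2\sum_iW_{\mathsf t_i}.$$

**Proposition 1 (A growing cycle).** *Suppose a slow solution starts with either*

*(a) $W_{\mathsf g}=1$ and all other workloads zero, or*

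*(b) $W_{\mathsf s}=1$ and $E\le\delta$.*

*Then there is a time $T$ such that $W\ne0$ on $[0,T]$, $E(T)=0$, and $T\le2W_{\mathsf s}(T)/\delta$. Moreover, $W_{\mathsf s}(T)>\delta/3$ in case (a), and $W_{\mathsf s}(T)>2$ in case (b).*

The proposition holds for every slow solution, whatever the amplifier initially contains in case (b). This allows the cycle to survive randomness and a small amount of extra traffic.

**Proposition 2 (Transience).** *There are $\varepsilon,\zeta>0$ such that $\mathcal N_\varepsilon$ is transient and remains so after adding any finite set of routes that bring work at total rate less than $\zeta$.*

### 5.4 An optimal policy that is unstable

We finally assign one job type to each route and choose accuracies that make the route optimal for that type.

**Theorem 2 (Instability of optimal CAAR).** *Let $L\ge3$ be odd and $R>(L+3)/(L-1)$. There are an instance with depth limit $L$ and label ratio $R$, and nominal rates $\mu_m$, with the following properties.*

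*(i) The optimal CAAR policy is unique, up to actions at unreachable histories.*

*(ii) Under this policy, the average service time at model $m$ is exactly $1/\mu_m$, and $u_m=\Lambda_m/\mu_m<1$.*

*(iii) Under processor sharing, its long-run cost equals its nominal cost.*

*(iv) Under FCFS, starting from an empty system, the number of jobs tends to infinity almost surely.*

**Corollary 1 (The critical ratio).** *We have $R_1^*=R_2^*=\infty$ and*

$$R_L^*=\frac{L+3}{L-1}\quad(L\ge3\text{ odd}),\qquad\Big(1+\frac2L\Big)^2\le R_L^*\le\frac{L+2}{L-2}\quad(L\ge4\text{ even}).$$

*In particular, $R_L^*=1+4/L+O(L^{-2})$.*

## 6. Conclusion

A depth limit protects a cascade against label-dependent service times, and the tolerated relative difference is about $4/L$. Beyond it, correct utilization estimates and optimal routing do not ensure stability under FCFS. Processor sharing needs no such restriction.

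Our unstable instances have many models and job types and operate close to capacity. They show that the guarantee cannot be improved, but not that instability is typical. The exact threshold at even depths $L\ge4$, and the threshold for a fixed number of models, remain open.

# Appendix: Proofs

Statements about derivatives hold almost everywhere. We repeatedly use the fact that a Lipschitz function has derivative zero almost everywhere on its zero set.

## A. Proofs of Results in Section 4

**The fluid model.** A class $k=(r,i)$ is a stop on a route. Write $\alpha_k=\lambda_r\tau_k$, and write $k\in m$ if class $k$ is served at $m$. A *fluid solution* has nondecreasing cumulative arrivals $A_k$ and departures $D_k$, starting at zero, such that

$$A_{r1}(t)=\lambda_rt,\quad A_{r,i+1}=D_{ri},\quad Q_k=Q_k(0)+A_k-D_k\ge0,\quad W_m=\sum_{k\in m}\tau_kQ_k.$$

The idle time $I_m(t)=t-\sum_{k\in m}\tau_kD_k(t)$ is nondecreasing and is constant while $W_m>0$. With $F_m(t)=t+W_m(t)$, FCFS requires

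$$D_k(F_m(t))=Q_k(0)+A_k(t),\qquad k\in m.\tag{4}$$

All these functions are Lipschitz. Put $x_k=A_k'/\lambda_r$, $y_k=D_k'/\lambda_r$, and $a_m=F_m'$. Then

$$\begin{aligned}&a_m=\sum_{k\in m}\alpha_kx_k,\quad\sum_{k\in m}\alpha_ky_k=1&&\text{where }W_m>0,\\&a_m=1,\quad y_k=x_k\ \ (k\in m)&&\text{where }W_m=0.\end{aligned}\tag{5}$$

Let $\bar w=\sum_mW_m(0)$. We use the following criterion. If there is a constant $C$ such that every fluid solution is zero after time $C\bar w$, then the network is positive recurrent with finite mean occupancy (Dai 1995, Theorem 4.2; Dai and Meyn 1995, Theorem 4.1; see Bramson 1996 for the FCFS equations). Below, $C$ denotes constants that depend only on the network.

**Proof of Lemma 1.** For $v>0$, define $\Phi(v)=(v^3-1)/3-\log v\ge0$ and $\psi=\sqrt{2\Phi}$. We first show that $\psi$ is convex. Away from $v=1$, this amounts to $2\Phi\Phi''\ge(\Phi')^2$. With $\xi=v^3$, that inequality reads

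$$\xi-1-\log\xi\ \ge\ \frac{3(\xi-1)^2}{2(2\xi+1)},$$

a bound familiar from proofs of Pinsker's inequality. It holds because the difference of the two sides vanishes at $1$ and has derivative $(\xi-1)^3/[\xi(2\xi+1)^2]$. Since $\psi$ attains its minimum at $1$, it is convex on all of $(0,\infty)$.

Let $v_i=\xi_i^{1/3}$, $\psi_i=\psi(v_i)$, and $\Delta_i=\psi_i-\psi_{i-1}$, so that $\psi_0=0$. Using $\Phi'=\psi\psi'$ and convexity,

$$(\xi_i-1)\Big(1-\frac{v_{i-1}}{v_i}\Big)=\Phi'(v_i)(v_i-v_{i-1})\ge\psi_i\Delta_i.$$

If $v_i=1$, both sides are zero. It remains to prove $\sum_i\omega_i\psi_i\Delta_i\ge0$.

Let $\sum_+$ range over the $n_+$ indices with $\Delta_i>0$, and let $\sum_-$ range over the other $n_-$ indices. The claim is immediate if either count is zero. Set

$$G=\sum\nolimits_+(\psi_i^2-\psi_{i-1}^2),\qquad X=\sum\nolimits_+\Delta_i=\psi_d+\sum\nolimits_-|\Delta_i|.$$

Each $\psi_i$ is at most the cumulative rise $X_i=\sum_{l\le i}\Delta_l^+$. Hence $G\le\sum_+\Delta_i(X_i+X_{i-1})=X^2$. Cauchy–Schwarz now gives

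$$2\sum\nolimits_+\psi_i\Delta_i=G+\sum\nolimits_+\Delta_i^2\ge G+\frac{X^2}{n_+}\ge G\Big(1+\frac1{n_+}\Big),$$

$$2\sum\nolimits_-\psi_i|\Delta_i|=G-\psi_d^2-\sum\nolimits_-\Delta_i^2\le G-\frac{X^2}{n_-+1}\le\frac{G}{1+1/n_-}.$$

The product $(1+1/n_+)(1+1/n_-)$ decreases in each count and equals $1+(L+1)/(n_+n_-)$ when $n_++n_-=L$. It is therefore at least $R_L$. Thus $\sum_+\psi_i\Delta_i\ge R_L\sum_-\psi_i|\Delta_i|$, which proves the claim. ∎

**Proof of Theorem 1.** First let $L\ge3$, and fix a fluid solution.

*Step 1: following the fluid along a route.* Define $T_{r0}(t)=t$ and $T_{ri}=F_{m_i}\circ T_{r,i-1}$. These maps are nondecreasing and Lipschitz, with $T_{ri}(0)\le C\bar w$. Iterating (4) gives

$$D_{ri}(T_{ri}(t))=\sum_{l\le i}Q_{rl}(0)+\lambda_rt.$$

Since $D_{ri}$ is Lipschitz, $\xi_{ri}:=T_{ri}'$ lies in $[1/C,C]$. The maps are thus bi-Lipschitz, which justifies the chain rule and the changes of variable below. We obtain

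$$x_{ri}\circ T_{r,i-1}=\frac1{\xi_{r,i-1}},\qquad a_{m_i}\circ T_{r,i-1}=\frac{\xi_{ri}}{\xi_{r,i-1}},\qquad y_{ri}\circ T_{ri}=\frac1{\xi_{ri}}.\tag{6}$$

*Step 2: summing by station and by route.* For $k\in m$, let

$$J_k=s_m\alpha_k(a_m-x_k)(1-a_m^{-1/3}),$$

with $J_k=0$ if $a_m=0$. By (5), either $a_m=1$ or $0\le x_k\le a_m/\alpha_k$. Hence $|J_k|\le C$. Also by (5),

$$\sum_{k\in m}J_k=-s_m(1-u_m)(a_m-a_m^{2/3}).\tag{7}$$

Fix $T>0$. Times before $T_{r,i-1}(0)$ contribute at least $-C\bar w$ to $\int_0^TJ_{ri}$. By (6), the remaining times contribute

$$\lambda_r\int_0^\infty s_{m_i}\tau_{ri}(\xi_{ri}-1)\Big[1-\Big(\frac{\xi_{r,i-1}}{\xi_{ri}}\Big)^{1/3}\Big]\mathbf 1\{T_{r,i-1}(t)\le T\}\,dt.$$

For each $t$, the indicators select an initial segment of the route. Lemma 1, with $\omega_i=s_{m_i}\tau_{ri}/\gamma_r$, shows that the sum of these integrals over $i$ is nonnegative. Summing over routes and using (7),

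$$\sum_ms_m(1-u_m)\int_0^T(a_m-a_m^{2/3})\,dt\le C\bar w.\tag{8}$$

*Step 3: bounding the busy time.* The arithmetic–geometric mean inequality gives $3a^{2/3}\le a+2\sqrt a$. Therefore

$$3(a-a^{2/3})\ge(a-1)+(\sqrt a-1)^2.$$

Moreover, $\int_0^T(a_m-1)=W_m(T)-W_m(0)\ge-\bar w$. Since $a_m$ is bounded and $u_m<1$, (8) yields $\int_0^\infty(a_m-1)^2\le C\bar w$ for each $m$. By (6),

$$\xi_{ri}-1=(\xi_{r,i-1}-1)+\xi_{r,i-1}\,(a_{m_i}\circ T_{r,i-1}-1).$$

Induction on $i$ gives $\int_0^\infty(\xi_{ri}-1)^2\le C\bar w$. The last identity in (6) then gives $\int_0^\infty(y_k-1)^2\le C\bar w$.

Where $W_m>0$, (5) implies $\sum_{k\in m}\alpha_k(y_k-1)=1-u_m>0$. Hence $\{t:W(t)\ne0\}$ has measure at most $C\bar w$, and the solution reaches zero by time $C\bar w$. Restarting there with $\bar w=0$ shows that it stays at zero.

*Step 4: depth at most two.* Let $u=\max_mu_m$. The quantity $W_m+\sum_{r:m_2=m}\tau_{r2}Q_{r1}$ decreases at rate $1-u_m$ while $W_m>0$. So if $W_m>0$ on $(t',t]$,

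$$W_m(t)\le W_m(t')+\sum_{r:m_2=m}\tau_{r2}Q_{r1}(t')-(1-u)(t-t').\tag{9}$$

Let $\bar W$ be the largest station workload on $[0,T]$. By (4), $Q_{r1}\le Q_{r1}(0)+\lambda_r\bar W$ on that interval. Applying (9) from the start of a busy period gives $\bar W\le C\bar w+u\bar W$. Thus workloads never exceed $C\bar w$.

Now suppose that all workloads are at most some $\bar W$ from time $t_0$ on. By (4), $Q_{r1}\le\lambda_r\bar W$ from time $t_0+\bar W$ on. By (9), each station then empties within a further $2\bar W/(1-u)$ time units, and its workload is at most $u\bar W$ afterwards. Iterating and summing the geometric series shows that the fluid is zero after time $C\bar w$. ∎

## B. Proofs of Results in Section 5

**Proof of Lemma 2.** A station $k>2L$ lies on one main route in each of the $L$ positions. The sum of $\omega_{rk}S_{rk}(w)$ over these routes is $-\kappa(\beta)w_k$, where $\kappa$ is continuous and does not depend on $k$ or $K$.

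At $\beta=1$, the first-leg partial sums are $w_k,2w_k,\dots,nw_k$. The second-leg partial sums are $-(n-1)w_k,\dots,-w_k$. Hence

$$\kappa(1)=R\,\frac{n(n-1)}2-\frac{n(n+1)}2>0.$$

Fix $\beta>1$ with $\kappa(\beta)>0$, and set $\nu=1/\kappa(\beta)$. The main routes then contribute $-w_k$ to the numerator of $Z_k(w)$. At station $K$, the route $(K,\mathsf o)$ cancels this exactly.

At any other station $k\ge-1$, the filler can contribute any positive multiple of $w_k$. It therefore suffices that the other routes contribute a total of the opposite sign. We have shown this for $k>2L$. At stations $-1$ and $0$, the totals are $H^3-(L+2)H^2$ and $(L+1)H-H^2$, which have the required signs for large $H$. For $1\le k\le2L$, the feeder's partial sum is $H+w_k$ if $k$ is odd and $-H^2+w_k$ if $k$ is even. For large $H$, it has the required sign and dominates the main routes, whose contribution does not depend on $H$ or $K$. ∎

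**Proof of Proposition 1.** Define $U=W_{\mathsf o}+W_{\mathsf g}$, $V=W_{\mathsf s}+W_{\mathsf l}$, and $V_i=V+2W_{\mathsf t_i}$. The route rates give

$$Z_{\mathsf o}=W_{\mathsf o}+\tfrac12W_K,\quad Z_{\mathsf g}=U,\quad Z_{\mathsf s}=W_{\mathsf s}+\tfrac12U,\quad Z_{\mathsf l}=V,\quad Z_{\mathsf t_i}=\tfrac12V_i,$$

$$Z_{\mathsf v}=W_{\mathsf v}+\frac1{2p_-}\sum_{e_i<0}p_iW_{\mathsf t_i},\qquad Z_{-2}=W_{-2}+\frac12\Big(p_-W_{\mathsf v}+\sum_{e_i>0}p_iW_{\mathsf t_i}\Big).\tag{10}$$

We record two facts.

(F1) We have $W_{\mathsf s}'\le\delta$ and $V'\le\delta$. Indeed, where $W_{\mathsf s}>0$, we have $W_{\mathsf s}'=-1-U'/2\le\delta$. Also, $V'$ equals either $-1$ or $W_{\mathsf s}'$.

(F2) Almost everywhere on the set where all timers are empty, $W_K'=0$. To see this, take the stations $\mathsf v,-2,\dots,K$ in order. At each one, either $W_m=0$, or $Z_m'=0$ and the other workloads in $Z_m$ have derivative zero. In both cases $W_m'=0$.

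*Step 1: refilling the store.* Call a time $t_1$ *locked* if $W_{\mathsf g}(t_1)>0$ and the limiter and all timers are empty. Let $T$ be the next time the gate empties. On $[t_1,T)$, we have $U'=-(2+2\delta)$, so $T$ is finite. The bound $Z_{\mathsf s}'\ge-1$ and (F1) give $W_{\mathsf s}'=\delta$ there.

The limiter and the timers stay empty, since their workloads would have negative derivative wherever positive. By (F2), $W_{\mathsf o}$ falls at rate 3 until it reaches zero and then stays there. While it falls, $W_{\mathsf g}$ rises. Hence $U(T)=0$, and

$$E(T)=0,\qquad W_{\mathsf s}(T)\ge\delta(T-t_1)=\frac{\delta\,U(t_1)}{2+2\delta}>\frac{\delta\,U(t_1)}3.\tag{11}$$

Taking $t_1=0$ proves case (a). From now on, assume (b).

*Step 2: generating the zigzag.* Let $\phi_i(t)=\max\{1+\delta-t/i,\ \delta t\}$. Until the store first empties, $W_{\mathsf s}\le Z_{\mathsf s}\le1+\delta-t$. Afterwards, $W_{\mathsf s}\le\delta t$ by (F1). Thus $W_{\mathsf s}\le\phi_1$.

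Both $V$ and $V_i$ start in $[1,1+\delta]$. We have $V'=-1$ where $V>W_{\mathsf s}$. We also have $V_i'\ge-1/i$, with equality where $V_i>V$. It follows that

$$V\le\phi_1,\qquad(1-t/i)^+\le V_i\le\phi_i.\tag{12}$$

On $[1,N]$, therefore, $|2W_{\mathsf t_i}(t)-(1-t/i)^+|\le\delta N$. In particular, $W_{\mathsf t_i}(t)\le W_{\mathsf t_i}(1)+\delta N$. The function $Z_{\mathsf v}$ is nondecreasing and increases only when $W_{\mathsf v}=0$. So (10) gives $0\le Z_{\mathsf v}(t)-Z_{\mathsf v}(1)\le\delta N/2$ on $[1,N]$. Define

$$f(t)=2\sum_ie_iW_{\mathsf t_i}(t)+2Pp_-\big(Z_{\mathsf v}(t)-Z_{\mathsf v}(1)\big).$$

These bounds and (10) show that, on $[1,N]$,

$$|f-z|\le3\delta N^4<\tfrac12,\qquad W_{-2}=Z_{-2}-\frac f{4P}+\text{const}.\tag{13}$$

*Step 3: amplifying it.* Let $g_k=-w_k/(4PH^3)$. We claim that $W_k=g_kf+\text{const}$ on $[2k+7,N]$ for $-2\le k\le K$. Assume this for all smaller indices. Then

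$$W_k=Z_k+g_kf+\text{const}\quad\text{on }[2k+5,N].$$

This follows from (13) when $k=-2$, and from $Z_k(w)=0$ otherwise.

Choose $t_0\in\{2k+5,2k+6\}$ with $g_kz(t_0)<0$. For $t\in[2k+7,N]$, we have $|z(t)|\le|z(t_0)|-1$. By (13), $g_kf(t)>g_kf(t_0)$. Since $Z_k$ is nondecreasing, $W_k(t)>W_k(t_0)\ge0$. Thus $Z_k$ is constant on $[2k+7,N]$, which proves the claim.

In particular, $W_K=-\Gamma f+\text{const}$ on $[N-3,N]$. On $[N-3,N-2]$, the function $z$ rises from $-3$ to $2$, so $W_K$ falls by more than $4\Gamma$. Since $Z_{\mathsf o}$ falls by at most 3, we get $W_{\mathsf o}(N-2)\ge2\Gamma-3$. Because $U'\ge-3$,

$$U\ge2\Gamma-15>0\quad\text{on }[N-2,N+2].\tag{14}$$

*Step 4: finding a locked time.* Let $B_i\subseteq[N+1,N+2]$ be the set where timer $i$ is nonempty. On $B_i$, we have $2W_{\mathsf t_i}'=-1/i-V'$. By (F1), the total decrease of $V$ on $[N+1,N+2]$ is at most $V(N+1)+\delta$. Integrating and using (12),

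$$|B_i|/i\le2W_{\mathsf t_i}(N+1)+V(N+1)+\delta=V_i(N+1)+\delta\le\delta(N+2).$$

Hence $\sum_i|B_i|\le N^2\delta(N+2)<1$. All timers are therefore empty on a subset of $[N+1,N+2]$ of positive measure.

Almost everywhere on this subset, $V'=V_N'\ge-1/N>-1$, so the limiter is empty. The gate is nonempty almost everywhere on it as well. Otherwise, on a set of positive measure we would have $W_{\mathsf g}'=0$ and $W_{\mathsf o}=U>0$. Then (F2) would give $U'=-3<-\eta_{\mathsf g}$, which is impossible.

Thus some $t_1\in[N+1,N+2]$ is locked. By (11), (14), and (3), $E(T)=0$ and $W_{\mathsf s}(T)>2$. Also,

$$T\le N+2+W_{\mathsf s}(T)/\delta\le2W_{\mathsf s}(T)/\delta.$$

Finally, $V_N>0$ on $[0,N-2]$ and $U>0$ on $[N-2,T)$. So $W\ne0$ on $[0,T]$. ∎

The next lemma connects fluid solutions to slow solutions. The limiter was included for this purpose.

**Lemma 3 (Slow limits).** *Let $\varepsilon\to0$, and let $W^\varepsilon$ be the workload of a fluid solution of $\mathcal N_\varepsilon$. Suppose all stations other than the gate start empty, and $W^\varepsilon_{\mathsf g}(0)$ is bounded. Then a subsequence of $W^\varepsilon(\cdot/\varepsilon)$ converges uniformly on compact sets to a slow solution.*

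**Proof.** We first show that $y_k=1+O(\varepsilon)$ for every class, uniformly in time.

The gate serves one class, so its normalized output rate is at most $1/u_{\mathsf g}$. All other classes at the store arrive from outside. Hence $a_{\mathsf s}\le1+O(\varepsilon)$. By (4), the $N$ routes that start at the store leave it at a common normalized rate of at least $1-O(\varepsilon)$.

By (4) again, these routes also leave the limiter at a common normalized rate. This rate never exceeds $1/u_{\mathsf l}$. By (5), it equals either $1/u_{\mathsf l}$ or the input rate. It is therefore $1+O(\varepsilon)$.

If all inputs to an initially empty station satisfy $x_k=1+O(\varepsilon)$, then (4) and (5) give $a_m=1+O(\varepsilon)$ and $y_k\circ F_m=x_k/a_m=1+O(\varepsilon)$. Apply this in turn to the timers, $\mathsf v$, the stations $-2,\dots,K$, and $\mathsf o$. The gate's normalized output rate is either its input rate or $1/u_{\mathsf g}$, so the estimate extends to the gate and then to the store.

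The paths $W^\varepsilon(\cdot/\varepsilon)$ are thus uniformly Lipschitz and have a convergent subsequence. For $k=(r,i)\in m$, (4) gives

$$Q_k(t)=D_k(t+W^\varepsilon_m(t))-D_k(t)=\lambda_rW^\varepsilon_m(t)(1+O(\varepsilon)).$$

Let $\widehat Z_m=\sum_{(r,i)\in m}\tau_{ri}\sum_{l\le i}Q_{rl}$. By (2), $\widehat Z_m=(1+O(\varepsilon))Z_m(W^\varepsilon)$. The fluid equations also give

$$\widehat Z_m(t/\varepsilon)=\widehat Z_m(0)-(\eta_m+\varepsilon)t+I_m(t/\varepsilon).$$

In the limit, $Z_m(t)+\eta_mt$ is therefore nondecreasing, and it is constant on intervals where $W_m>0$. ∎

**Proof of Proposition 2.** Call jobs on the added routes *stray*. Start with $n_0$ jobs of route $(\mathsf o,\mathsf g,\mathsf s)$ at the gate and no other jobs. Here $W$ denotes actual remaining work. A sample path is *$\zeta$-typical* if, for all $t$ and $l$:

- the arrival count of each original route by time $t$ is within $\zeta(n_0+t)$ of its mean;
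- the sum of the first $l$ service times of each original class is within $\zeta(n_0+l)$ of its mean;
- the total work brought by stray jobs by time $t$ is at most $\zeta(n_0+t)$.

We use the fluid-limit theorem in its pathwise form (Dai 1995, Theorem 4.1; Bramson 1996). If the scaled initial queues are bounded, and the scaled arrival counts and service sums converge to their means uniformly on compact sets, then a subsequence of the scaled paths converges in the same sense to a fluid solution. Stray work that vanishes under the scaling does not affect this conclusion. Identity (4) holds exactly for the original classes, and stray jobs enter the other equations only through their work.

Call a time $t$ *ready* if

$$E(t)<\delta W_{\mathsf s}(t),\qquad\varepsilon t<5W_{\mathsf s}(t)/\delta,\qquad W_{\mathsf s}(t)>\delta n_0/3.$$

We claim that there are $\varepsilon,\zeta>0$ such that, for all large $n_0$, every $\zeta$-typical path, whatever its stray jobs, has two properties:

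(a) A ready time occurs before the network first empties.

(b) Each ready time is followed, before the network empties, by a ready time at which $W_{\mathsf s}$ is at least twice as large.

Suppose not. Then for each small $\varepsilon$ there are violating paths with $\zeta\to0$ and $n_0\to\infty$. If a path violates (a), set $\sigma=n_0$. If it violates (b) at a ready time $t$, set $\sigma=W_{\mathsf s}(t)$. In both cases $\sigma\ge\delta n_0/3$.

By the fluid-limit theorem, for each $\varepsilon$ we can select a violating path for which $W(\sigma\,\cdot)/\sigma$ is within $\varepsilon$ of a fluid solution on $[0,\varepsilon^{-2}]$. This solution starts with workload at most $3/\delta$ at the gate and none elsewhere. Let $\varepsilon\to0$ along a sequence on which the same property fails. By Lemma 3, a subsequence of $W(\sigma\cdot/\varepsilon)/\sigma$ converges uniformly on compact sets to a slow solution $\widetilde W$.

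If (a) fails, $\widetilde W$ starts as in Proposition 1(a). It is bounded away from zero on $[0,T]$ and satisfies the three scaled readiness inequalities strictly at $T$. The approximating paths eventually do the same, a contradiction.

If (b) fails, the scaled ready times $\varepsilon t/\sigma$ have a limit point $t_*\le5/\delta$. At $t_*$, the solution satisfies the hypothesis of Proposition 1(b). It therefore stays nonzero up to a time $t^*$ at which $E=0$, $\widetilde W_{\mathsf s}(t^*)>2$, and

$$t^*\le\frac{5+2\widetilde W_{\mathsf s}(t^*)}\delta<\frac{5\widetilde W_{\mathsf s}(t^*)}\delta.$$

The approximating paths eventually have the required next ready time, again a contradiction. This proves the claim.

Workloads are bounded on bounded time intervals, so the successive ready times tend to infinity. A typical path thus never empties. If stray work arrives at rate less than $\zeta$, the strong law of large numbers shows that the probability of a typical path tends to one as $n_0\to\infty$.

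The states reachable from the empty state form an irreducible class that contains our initial state. From that state, the empty state is avoided forever with positive probability. The class is therefore transient. ∎

**Proof of Theorem 2.** Take $\varepsilon,\zeta$ from Proposition 2. Make each station a model with fee 1 and the means (2). The label ratio is $R$.

Create one job type for each route $r=(m_1,\dots,m_d)$. Suppose its label is $A$; for label $B$, exchange the roles of the labels. Give label $B$ a small prior probability $\pi\in(0,1/2)$. For a small $\iota>0$, set

$$(q^A,q^B)=\Big(1-\iota,\ \frac1{i+1}\Big)\ \text{ at }m_i,\qquad q^A=q^B=\frac12+\iota\ \text{ at all other models.}$$

First consider $\iota=0$ and unit query prices. Every output vector has positive probability. Given all outputs, the unique Bayes decision is $B$ if some route model outputs $B$, and $A$ otherwise. A tree has minimum error exactly when it always returns this decision.

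Among such trees, it is strictly wasteful to query an off-route model, whose output is an independent fair coin. It is also strictly wasteful to continue after a route model outputs $B$. As long as the outputs are all $A$, every route model must be queried. The probability that the first $i$ outputs are all $A$ is $1-\pi+\pi\prod(1-q^B)$, with the product over the models queried. Only the order $m_1,\dots,m_d$ minimizes this for every $i<d$.

Let $T_r$ be the tree that follows this order and stops at the first $B$. It uniquely minimizes the expected number of queries among minimum-error trees. There are finitely many trees. So for a large enough penalty, $T_r$ uniquely minimizes expected penalty plus query costs. By continuity, this remains true for small $\iota>0$ and all prices close enough to 1.

Give the type arrival rate $\lambda_r/[(1-\pi)(1-\iota)^{d-1}]$. Under $T_r$, jobs that have the route's label and complete the route arrive at rate exactly $\lambda_r$. All other jobs are stray. Choose $\pi$, then the penalties, and then $\iota$, so that stray work arrives at total rate less than $\min\{\zeta,\varepsilon^2\}$. All utilizations remain below one.

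Let $\Lambda_m$ and $u_m$ be the resulting visit rates and utilizations, and set $\mu_m=\Lambda_m/u_m$. This gives (ii).

Choose $h$ so small that the prices (1) are close enough to 1. By the optimality condition in Section 3.1, the policy $(T_r)$ is optimal. Every optimal policy has the same loads, hence the same prices, and must use the same trees. This proves (i).

Processor-sharing stations with class-dependent means have mean occupancy $u_m/(1-u_m)$ in a subcritical open network (Baskett et al. 1975). This equals $\Lambda_m/(\mu_m-\Lambda_m)$, which proves (iii).

Under FCFS, the chain is transient by Proposition 2. Only finitely many states hold at most a given number of jobs, and each is visited finitely often. This proves (iv). ∎

**Proof of Corollary 1.** Theorem 1 gives the cases $L\le2$ and all lower bounds. Theorem 2 gives the upper bound for odd $L$. For even $L\ge4$, use $R_L^*\le R_{L-1}^*=(L+2)/(L-2)$. ∎
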